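# Performance Preserving Integral Control of Linear Time-Varying Systems without Rank or Excitation Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear time-varying plants with bounded coefficients and a uniformly exponentially stabilizing state feedback are considered. It is shown that such a feedback always has a performance preserving integral extension, without any rank, sign, smoothness, or excitation condition on the input matrix. For every integral gain whose eigenvalues have positive real parts, the closed loop is asymptotically stable and bounded-input bounded-state stable, and it rejects every disturbance that some constant input can reject. With a scalar gain, the asymptotic peak of the state under any bounded disturbance is at most $1+\Lambda_r\le 1+\sqrt r$ times that of the best constant input. Here, $r$ is the number of integrators and $\Lambda_r$ is the maximal projection constant. No causal linear controller guarantees a smaller factor for all plants. The design is offline and uses future values of the coefficients. It does not give exponential stability, which for this control law is shown to be incompatible with any plant-independent factor.

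## 1 Introduction

Integral action is the standard means of removing steady-state errors. For a stable time-invariant plant, it can be added whenever the dc-gain has full rank (Davison, 1976). A time-varying plant has no dc-gain, and the directions in which its inputs act may rotate, disappear, and return.

Seeber and Tranninger (2021) proposed an integral extension of a time-varying state feedback that leaves the unperturbed behavior unchanged. Their main theorem guarantees rejection of asymptotically constant input disturbances for every positive definite integral gain. It requires a matrix $H(t)$ such that the symmetric part of $H(t)B(t)$, with $B(t)$ the input matrix, is positive semidefinite and has a smallest eigenvalue that is positive on average. Hence, $B(t)$ must have full column rank for a positive fraction of the time. They left open how to design, in general, an integrator that is driven by a given output only.

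The present paper shows that no condition on $B(t)$ beyond boundedness and piecewise continuity is needed. The control law is kept, except that integrators without a lasting effect are omitted. It is designed such that stability holds for a larger set of integral gains, and such that the response to *every* bounded disturbance is asymptotically within a fixed factor of the best constant compensation. For scalar gains, this factor is optimal in the worst case over plants, even among all causal linear controllers. The integrator may be driven by any output with a uniformly continuous output matrix. Convergence of the full state then holds under a time-varying version of the absence of zeros at the origin. In exchange, the design is offline and convergence may be slow.

The stability question is closely related to parameter estimation, where persistency of excitation yields exponential stability (Anderson, 1977; Morgan and Narendra, 1977) and weaker conditions yield convergence in the unperturbed case (Barabanov and Ortega, 2017). Mejia Uzeda and Broucke (2023) and Cao et al. (2025) split off a subspace on which excitation persists. The omission of integrators below is similar in spirit, but no persistence is assumed. Recent work on time-varying output regulation (Zha and Zhang, 2026) covers uncertain plants and general exosystems, which is not attempted here, but assumes a single input, a uniform relative degree, and minimum phase. Comparisons with inputs chosen in hindsight appear in Goel and Hassibi (2021) and Hebbar and Langbort (2025), for accumulated costs rather than peaks.

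Three known ideas are used. Gains that vanish but are not summable come from stochastic approximation (Robbins and Monro, 1951), and time-varying gains of this kind were used for integral control of time-invariant plants by Logemann and Ryan (2000). They are analyzed by a change of variables as in classical averaging. Near-best linear approximation from samples by a projection of small norm is standard in approximation theory, see Kadec and Snobar (1971) and Krieg et al. (2024).

Section 2 collects notation, and Section 3 formulates the problem. Section 4 contains the control law and the main results, which are proven in Section 5. Implementation and special cases are treated in Sections 6 and 7, an example is given in Section 8, and Section 9 concludes.

## 2 Preliminaries

Time ranges over $t\ge0$. All coefficient matrices and disturbances are bounded and piecewise continuous. The Euclidean norm and its induced norm are written as $\|\cdot\|$, and the maximum norm and its induced norm as $\|\cdot\|_\infty$. The *asymptotic peak* of a signal is
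$$\|f\|_{\mathrm a}=\limsup_{t\to\infty}\|f(t)\|.$$

A linear system is *asymptotically stable* if it is Lyapunov stable and all solutions tend to zero. It is *uniformly exponentially stable* (UES) if its transition matrix satisfies $\|\Phi(t,s)\|\le c_0e^{-\mu(t-s)}$ for $t\ge s$, with constants $c_0,\mu>0$. It is *uniformly bounded-input bounded-state stable* if its zero-state response satisfies $\sup\|x\|\le\gamma\sup\|w\|$, with $\gamma$ independent of the initial time. Variation of constants gives the following fact.

**Lemma 1.** *If $\dot x=A(t)x$ is UES and $d$ is bounded, then the solutions of $\dot x=A(t)x+d$ satisfy*
$$\sup_{t\ge t_0}\|x(t)\|\le c_0\|x(t_0)\|+\frac{c_0}{\mu}\sup_{t\ge t_0}\|d(t)\|,\qquad \|x\|_{\mathrm a}\le\frac{c_0}{\mu}\|d\|_{\mathrm a}.$$

For $U\in\mathbb R^{N\times r}$ of rank $r$, the projections onto its range are the matrices $UP$ with $PU=I$. Define
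$$\Lambda(U)=\min_{PU=I}\|UP\|_\infty\ge1,\qquad \Lambda_r=\sup_{N,\,U}\Lambda(U).$$
The number $\Lambda_r$ is the *maximal projection constant*. It satisfies $\Lambda_r\le\sqrt r$ (Kadec and Snobar, 1971). Moreover, $\Lambda_1=1$, $\Lambda_2=4/3$ (Chalmers and Lewicki, 2010), and $\Lambda_3=(1+\sqrt5)/2$ (Deręgowska and Lewandowska, 2023).

## 3 Problem Statement

The plant is
$$\dot x=A(t)x+B(t)u+F(t)w,\qquad y=C(t)x, \tag{1}$$
with measured state $x\in\mathbb R^n$, input $u\in\mathbb R^l$, output $y\in\mathbb R^m$, and unknown disturbance $w$.

### 3.1 Nominal State-Feedback Controller

A feedback $u=-K(t)x$ is given. Let $A_K=A-BK$, with transition matrix $\Phi$.

**Assumption 1.** The system $\dot x=A_K(t)x$ is UES.

**Assumption 2.** The matrix $C(t)$ is uniformly continuous.

The second assumption does not restrict the state-feedback problem, where one may take $C=I$.

### 3.2 Disturbance Class and Performance Measure

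For constant $\bar u\in\mathbb R^l$, let $x_{\bar u}$ and $y_{\bar u}$ be the responses of (1) to $u=-K(t)x+\bar u$. Their asymptotic behavior does not depend on the initial condition. The best result achievable by a constant input, chosen with full knowledge of $w$, is
$$J(w)=\inf_{\bar u\in\mathbb R^l}\|y_{\bar u}\|_{\mathrm a}.$$

**Definition 1.** A disturbance is *compensable* if $x_{\bar u}(t)\to0$ for some $\bar u$.

Seeber and Tranninger (2021) consider disturbances that are *asymptotically constant with respect to the control input*, meaning that $Fw-B\bar w_0\to0$ for a constant $\bar w_0$. By Lemma 1, these are compensable with $\bar u=-\bar w_0$.

### 3.3 Effective Input Directions

Let $\Omega$ be the step response of the nominal loop, i.e., $\dot\Omega=A_K\Omega+B$ with $\Omega(0)=0$. Define
$$\mathcal N=\{\bar u\in\mathbb R^l: C(t)\Omega(t)\bar u\to0\},\qquad r=l-\dim\mathcal N.$$
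Let the columns of $E\in\mathbb R^{l\times r}$ be a basis of a complement of $\mathcal N$. For $r=l$, one may take $E=I$. By construction,
$$|\theta|=\|C\Omega E\theta\|_{\mathrm a} \tag{2}$$
is a norm on $\mathbb R^r$. The same symbol denotes its induced matrix norm.

Convergence of the full state will use the condition
$$\Omega(t)\bar u\to0\quad\text{for all }\bar u\in\mathcal N. \tag{3}$$
It holds automatically if $C=I$ or if $r=l$.

If $r=0$, constant inputs have no lasting effect on $y$. The nominal controller then achieves $\|y\|_{\mathrm a}=J(w)$ and, under (3), rejects all compensable disturbances. Hence, $r\ge1$ is assumed from now on.

## 4 Performance Preserving Integral Control

### 4.1 Proposed Control Law

Consider the control law
$$u=-\bigl[K(t)+EK_{\mathrm I}H(t)\bigr]x+EK_{\mathrm I}v,\qquad \dot v=M(t)y, \tag{4}$$
with state $v\in\mathbb R^r$, constant integral gain $K_{\mathrm I}\in\mathbb R^{r\times r}$, bounded gain $M(t)\in\mathbb R^{r\times m}$, and
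$$H(t)=-\int_t^\infty M(\tau)C(\tau)\Phi(\tau,t)\,d\tau. \tag{5}$$
Both $H$ and $\dot H$ are bounded, and
$$\dot H+HA_K=MC. \tag{6}$$

For $E=I$, this is the law of Seeber and Tranninger (2021). With $C=I$, every bounded $H$ with bounded derivative arises in this way. Their conditions are that $K_{\mathrm I}$ is symmetric positive definite and that $Q=HB$ satisfies, for some $\beta>0$ and $T\ge0$,
$$Q+Q^{\mathrm T}\succeq0,\qquad \int_t^{t+\tau}\lambda_{\min}(Q+Q^{\mathrm T})\,ds\ge2\beta\tau\quad\text{for all }t\ge0,\ \tau\ge T. \tag{7}$$
They show that the closed loop is then UES. Their performance preserving property carries over to (4).

**Proposition 1.** *If $w=0$ and $v(t_0)=H(t_0)x(t_0)$, then $u(t)=-K(t)x(t)$ for all $t\ge t_0$.*

The proof is given in Section 5.1.

### 4.2 Stability and Disturbance Attenuation

If $-K_{\mathrm I}$ is Hurwitz, let
$$\kappa=\int_0^\infty\bigl|K_{\mathrm I}e^{-sK_{\mathrm I}}\bigr|\,ds.$$
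This number is unchanged when $K_{\mathrm I}$ is multiplied by a positive scalar. In particular, $\kappa=1$ for $K_{\mathrm I}=kI$ with any $k>0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a bounded, piecewise constant $M(t)$, depending only on $A_K$, $B$, $C$, and $E$, such that the following holds for every $K_{\mathrm I}$ with $-K_{\mathrm I}$ Hurwitz.*

1. *The closed loop (1), (4), (5) is asymptotically stable for $w=0$ and uniformly bounded-input bounded-state stable with respect to $w$.*
2. *For every bounded disturbance and every initial condition,*
$$\|y\|_{\mathrm a}\le(1+\kappa\Lambda_r)\,J(w). \tag{8}$$
3. *If (3) holds, then $x(t)\to0$ for every compensable disturbance.*

The gain $M$ is constructed in Section 5.2, and the theorem is proven in Sections 5.3 and 5.4. The choice $C=I$ removes condition (7) from the result of Seeber and Tranninger.

**Corollary 1.** *Let Assumption 1 hold and take $C=I$. There is a law (4), (5) which, for every positive definite $K_{\mathrm I}$, is performance preserving, gives an asymptotically stable and uniformly bounded-input bounded-state stable closed loop, and achieves $x(t)\to0$ for all disturbances that are asymptotically constant with respect to the control input. If some bounded $H$ with bounded derivative satisfies (7), then $r=l$, so that one may take $E=I$.*

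The proof is given in Section 5.4.

*Remark 1.* The matrix $E$ cannot be dropped in general. If $B(t)\bar u\equiv0$ for some $\bar u\ne0$, then the loop with $l$ integrators has the nonzero equilibrium $x=0$, $v=K_{\mathrm I}^{-1}\bar u$.

*Remark 2.* Theorem 1 constructs a suitable $H$ and is not a test for a given one. Where (7) can be met, there is a choice between the exponential convergence it provides and the bound (8). Theorem 3 shows that one cannot always have both.

### 4.3 Optimality

For scalar gains, the factor in (8) equals $2$, $7/3$, and $(3+\sqrt5)/2$ for $r=1,2,3$, respectively. It does not depend on the gain, on $n$, or on the nominal stability margin.

To show that it is optimal, call any causal linear map from disturbances $w$ to locally integrable inputs $u$ a *causal linear controller*. This includes linear dynamic feedback of any order, started from zero, even with unbounded gains or with direct measurement of $w$.

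**Theorem 2.** *For every $r\ge1$ and $\varepsilon>0$, there is a periodic plant with $l=r$, $C=F=I$, and $K=0$ that satisfies Assumption 1, admits (7), and has the following property. If a causal linear controller achieves $\|x\|_{\mathrm a}\le\rho J(w)$ from $x(0)=0$ for all bounded $w$, then $\rho\ge1+\Lambda_r-\varepsilon$.*

**Theorem 3.** *For every $R>0$, there is a scalar plant with $C=F=1$ and $K=0$ that satisfies Assumption 1 and admits (7), and a bounded disturbance with $J(w)\le1$, such that every law (4), (5) with a UES closed loop gives $\|x\|_{\mathrm a}\ge R$.*

Both are proven in Section 5.5. On the plant of Theorem 3, every design certified by the conditions of Seeber and Tranninger thus gives $\|x\|_{\mathrm a}\ge R$, whereas Theorem 1 gives $\|x\|_{\mathrm a}\le2$.

## 5 Stability Analysis

Fix a solution $S$ of $\dot S=A_KS+BE$ on $[0,\infty)$, for instance $S=\Omega E$, and put $Y=CS$. Then $S$ and $Y$ are bounded and uniformly continuous, and $|\theta|=\|Y\theta\|_{\mathrm a}$.

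The letter $c$ denotes constants that depend only on the plant, $K$, $E$, $S$, and, from Section 5.3 on, $K_{\mathrm I}$. Its value may change between occurrences.

### 5.1 Closed Loop System

For a constant $\theta\in\mathbb R^r$, set
$$z=K_{\mathrm I}(v-Hx)-\theta,\qquad d=Fw+BE\theta.$$
Then $u=-Kx+E(z+\theta)$, and (6) gives
$$\dot x=A_Kx+BEz+d,\qquad \dot z=-K_{\mathrm I}H(BEz+d). \tag{9}$$

*Proof of Proposition 1.* With $\theta=0$, one has $d=0$ and $z(t_0)=0$. Hence, $z\equiv0$. ∎

Let $x_{\mathrm n}$ solve $\dot x_{\mathrm n}=A_Kx_{\mathrm n}+d$ with $x_{\mathrm n}(t_0)=0$, and put $y_{\mathrm n}=Cx_{\mathrm n}$. These are the responses to the constant input $E\theta$. Introduce
$$\chi=Sz+x_{\mathrm n},\qquad e=x-\chi,\qquad \zeta=z+K_{\mathrm I}H\chi.$$
Since $\dot\chi=A_K\chi+BEz+d+S\dot z$, relations (6) and (9) yield
$$\dot e=A_Ke-S\dot z, \tag{10}$$
$$\dot\zeta=K_{\mathrm I}M(Yz+y_{\mathrm n})+K_{\mathrm I}HS\dot z. \tag{11}$$
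The product $HB$, on which (7) is imposed, now enters only through $\dot z$ in the last term of (11). That term is quadratic in $H$.

### 5.2 Construction of the Gain

Choose $c_1$ such that $\|Y(t)\theta\|\le c_1|\theta|$ for all $t$ and $\theta$. Define
$$\omega(a)=\sup\{\|(Y(t)-Y(t'))\theta\|:\ |t-t'|\le a,\ |\theta|=1\},\qquad \epsilon(a)=(1+c_1)a+\omega(a).$$
The function $\epsilon$ is nondecreasing and tends to zero as $a\to0$.

**Lemma 2.** *Let $s\ge0$ and $a\in(0,1]$ with $\epsilon(a)\le1/2$. There are an interval $\mathcal I=[s,s')$ of length at least one and a piecewise constant $M$ on $\mathcal I$ such that*
$$\sup_{\mathcal I}\|M\|\le c,\qquad \int_{\mathcal I}\|M\|\,dt\le ca,\qquad \int_{\mathcal I}MY\,dt=-aI, \tag{12}$$
*and, for every bounded signal $f$ with values in $\mathbb R^m$,*
$$\Bigl|\frac1a\int_{\mathcal I}Mf\,dt\Bigr|\le\frac{\Lambda_r}{1-\epsilon(a)}\sup_{\mathcal I}\|f\|. \tag{13}$$
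*The constant $c$ does not depend on $s$ or $a$.*

*Proof.* By compactness, there are $\theta_1,\dots,\theta_N$ with $|\theta_i|=1$ such that every $\theta$ with $|\theta|=1$ satisfies $|\theta-\theta_i|\le a$ for some $i$. Since $|\cdot|$ is a limit superior, there are times $\tau_i\ge s$ and unit vectors $q_i\in\mathbb R^m$ with
$$q_i^{\mathrm T}Y(\tau_i)\theta_i\ge1-a.$$
Put $s'=1+\max_i\tau_i$, and define the samples $Lf\in\mathbb R^N$ of a signal $f$ by
$$(Lf)_i=\frac1a\int_{\tau_i}^{\tau_i+a}q_i^{\mathrm T}f(t)\,dt.$$
Then $\|Lf\|_\infty\le\sup_{\mathcal I}\|f\|$.

Define $U\in\mathbb R^{N\times r}$ by $U\theta=L(Y\theta)$. If $|\theta|=1$ and $|\theta-\theta_i|\le a$, then
$$(U\theta)_i\ge1-a-\omega(a)-c_1a=1-\epsilon(a).$$
Hence, $\|U\theta\|_\infty\ge(1-\epsilon(a))|\theta|$ for all $\theta$, and $U$ has rank $r$. Choose $P$ with $PU=I$ and $\|UP\|_\infty\le\Lambda_r$. It follows that
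$$|P\xi|\le\frac{\|UP\xi\|_\infty}{1-\epsilon(a)}\le\frac{\Lambda_r}{1-\epsilon(a)}\|\xi\|_\infty. \tag{14}$$
By equivalence of norms on $\mathbb R^r$, each of the $r$ rows of $P$ has absolute sum at most $c$. The columns $P_i$ therefore satisfy $\sum_i\|P_i\|\le c$, independently of $N$. Set
$$M(t)=-\sum_{i=1}^N P_iq_i^{\mathrm T}\,\mathbf 1_{[\tau_i,\tau_i+a)}(t).$$
The first two relations in (12) are immediate. Moreover, $\int_{\mathcal I}Mf\,dt=-aPLf$. With $PU=I$ and (14), this gives the third relation and (13). ∎

Now choose a nonincreasing sequence $a_j\in(0,1]$, $j\ge0$, with
$$\epsilon(a_0)\le\tfrac12,\qquad a_j\to0,\qquad \sum_ja_j=\infty. \tag{15}$$
Starting from $s_0=0$, apply Lemma 2 successively with $s=s_j$ and $a=a_j$. This yields intervals $\mathcal I_j=[s_j,s_{j+1})$ that cover $[0,\infty)$, and it defines the gain $M$ of Theorem 1.

Let $\tau\in\mathcal I_k$ with $k\ge j$. As all intervals have length at least one, every $t\in\mathcal I_j$ with $t\le\tau$ satisfies $\tau-t\ge k-j-1$. Hence, both the supremum and the integral of $\|\Phi(\tau,t)\|$ over these $t$ are at most $ce^{-\mu(k-j)}$. By (5), (12), and Fubini's theorem,
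$$\sup_{\mathcal I_j}\|H\|+\int_{\mathcal I_j}\|H\|\,dt\le c\sum_{k\ge j}a_ke^{-\mu(k-j)}\le ca_j. \tag{16}$$
This bound holds however long the intervals are.

### 5.3 Asymptotic and Bounded-Input Bounded-State Stability

Let $W=\sup_{t\ge t_0}\|d(t)\|$. By Lemma 1, $\|x_{\mathrm n}\|\le cW$. Let $t_0\le s\le t$, with $s$ and $t$ in the closure of $\mathcal I_j$. Gronwall's inequality, (9), and (16) give
$$\|z(t)-z(s)\|\le\int_s^t\|\dot z\|\,d\tau\le ca_j(\|z(s)\|+W),\qquad \|\zeta(t)-z(t)\|\le ca_j(\|z(t)\|+W). \tag{17}$$

Write $\zeta_j=\zeta(s_j)$. In the following, $s_j\ge t_0$ and $a_j\le\bar a$, where $\bar a>0$ is a sufficiently small constant with the same dependencies as $c$. The second inequality in (17) then gives $\|z(s_j)\|\le2\|\zeta_j\|+W$. Consequently,
$$\sup_{\mathcal I_j}\|z-\zeta_j\|+\int_{\mathcal I_j}\|\dot z\|\,dt\le ca_j(\|\zeta_j\|+W). \tag{18}$$

Define
$$g_j=\frac1{a_j}\int_{\mathcal I_j}My_{\mathrm n}\,dt,$$
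so that $\|g_j\|\le cW$. Integrating (11) over $\mathcal I_j$ and using (12) yields
$$\zeta_{j+1}-\zeta_j=a_jK_{\mathrm I}(g_j-\zeta_j)+K_{\mathrm I}\int_{\mathcal I_j}\bigl[MY(z-\zeta_j)+HS\dot z\bigr]dt.$$
By (12), (16), and (18), the last term has norm at most $ca_j^2(\|\zeta_j\|+W)$. Since $\|I-a_jK_{\mathrm I}-e^{-a_jK_{\mathrm I}}\|\le ca_j^2$, one obtains
$$\zeta_{j+1}=e^{-a_jK_{\mathrm I}}\zeta_j+(I-e^{-a_jK_{\mathrm I}})g_j+\rho_j,\qquad \|\rho_j\|\le ca_j^2(\|\zeta_j\|+W). \tag{19}$$

As $-K_{\mathrm I}$ is Hurwitz, a quadratic Lyapunov function provides a norm $\|\cdot\|_*$ and $\sigma>0$ with $\|e^{-sK_{\mathrm I}}\|_*\le e^{-2\sigma s}$ for $s\ge0$. For small enough $\bar a$, (19) implies $\sigma a_j<1$ and
$$\|\zeta_{j+1}\|_*\le(1-\sigma a_j)\|\zeta_j\|_*+ca_jW.$$
Put $\alpha_j=a_0+\dots+a_{j-1}$. If $s_k\ge t_0$ and $a_k\le\bar a$, induction gives
$$\|\zeta_j\|_*\le e^{-\sigma(\alpha_j-\alpha_k)}\|\zeta_k\|_*+cW/\sigma\qquad(j\ge k). \tag{20}$$

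*Proof of Theorem 1, item 1.* Let $j_*$ be the first index with $a_j\le\bar a$, and let $k$ be the first index with $k\ge j_*$ and $s_k\ge t_0$. The interval $[t_0,s_k)$ meets at most $j_*+1$ of the $\mathcal I_j$. By (17), $\|z\|\le c'(\|z(t_0)\|+W)$ on $[t_0,s_k]$, where $c'$ depends on $j_*$ but not on $t_0$. After enlarging $c'$, relations (17), (18), and (20) give
$$\|z(t)\|\le c'e^{-\sigma(\alpha_j-\alpha_k)}\|z(t_0)\|+c'W\qquad(t\in\mathcal I_j,\ j\ge k). \tag{21}$$

Take $\theta=0$, so that $W\le c\sup\|w\|$ and $v=K_{\mathrm I}^{-1}z+Hx$. Lemma 1, applied to the first equation in (9), shows that
$$\|x(t)\|+\|v(t)\|\le c''\bigl(\|x(t_0)\|+\|v(t_0)\|+\sup\|w\|\bigr),$$
with $c''$ independent of $t_0$. This proves Lyapunov stability and uniform bounded-input bounded-state stability. If $w=0$, then $z\to0$ by (21), because $\alpha_j\to\infty$. Lemma 1 gives $x\to0$, and hence $v\to0$. ∎

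### 5.4 Asymptotic Disturbance Attenuation

*Proof of Theorem 1, items 2 and 3.* Let $\theta$ be arbitrary. By (20) and (21), the $\zeta_j$ and $z$ are bounded. For large $k$ and $j>k$, iterating (19) gives
$$\zeta_j=e^{-(\alpha_j-\alpha_k)K_{\mathrm I}}\zeta_k+\sum_{i=k}^{j-1}\Bigl(\int_{\alpha_j-\alpha_{i+1}}^{\alpha_j-\alpha_i}K_{\mathrm I}e^{-sK_{\mathrm I}}ds\Bigr)g_i+\sum_{i=k}^{j-1}e^{-(\alpha_j-\alpha_{i+1})K_{\mathrm I}}\rho_i.$$
The first term vanishes as $j\to\infty$. In the norm $|\cdot|$, the first sum is at most $\kappa\sup_{i\ge k}|g_i|$, because the ranges of integration do not overlap. The second sum is at most $ca_k(\sup_{i\ge k}\|\zeta_i\|+W)$, because
$$\sum_{i=k}^{j-1}a_ie^{-2\sigma(\alpha_j-\alpha_{i+1})}\le e^{2\sigma}\int_0^\infty e^{-2\sigma s}ds.$$
By (13) and $\epsilon(a_i)\to0$, one has $\limsup_i|g_i|\le\Lambda_r\|y_{\mathrm n}\|_{\mathrm a}$. Letting first $j\to\infty$ and then $k\to\infty$, and using (18), yields
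$$\limsup_{t\to\infty}|z(t)|\le\kappa\Lambda_r\|y_{\mathrm n}\|_{\mathrm a}. \tag{22}$$

Choose $t_i\to\infty$ such that $\|Y(t_i)z(t_i)\|\to\|Yz\|_{\mathrm a}$ and $z(t_i)$ converges to some $z_*$. As $Y$ is bounded,
$$\|Yz\|_{\mathrm a}=\lim_i\|Y(t_i)z_*\|\le|z_*|\le\limsup_{t\to\infty}|z(t)|.$$
Furthermore, $H\to0$ by (16), so $\dot z\to0$ by (9), and $e\to0$ by (10) and Lemma 1. From $y=Yz+y_{\mathrm n}+Ce$ and (22), one concludes that
$$\|y\|_{\mathrm a}\le(1+\kappa\Lambda_r)\|y_{E\theta}\|_{\mathrm a}.$$
Every $\bar u$ can be written as $E\theta+\nu$ with $\nu\in\mathcal N$, and then $y_{\bar u}-y_{E\theta}\to0$. Taking the infimum over $\theta$ proves (8).

For item 3, choose $\bar u=E\theta+\nu$ with $x_{\bar u}\to0$. By (3), $\Omega\nu\to0$, and hence $x_{\mathrm n}\to0$. Then (22) gives $z\to0$, and $x=Sz+x_{\mathrm n}+e\to0$. ∎

*Proof of Corollary 1.* Assumption 2 and (3) hold for $C=I$, so the first claim follows from Proposition 1 and Theorem 1. Now let $H$ satisfy (7), and let $\bar u\in\mathcal N$, i.e., $\Omega\bar u\to0$. One has
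$$Q=\frac{d}{dt}(H\Omega)-(\dot H+HA_K)\Omega.$$
For fixed $\tau>T$, the integral $\int_t^{t+\tau}\bar u^{\mathrm T}Q\bar u\,ds$ therefore tends to zero as $t\to\infty$. By (7), it is at least $\beta\tau\|\bar u\|^2$. Hence, $\bar u=0$. ∎

### 5.5 Lower Bounds

Let $\delta(s)=\sin^2(\pi s)$ for $s\in[0,1]$ and $\delta(s)=0$ otherwise. Both proofs use plants that amplify their state while the input has no effect. The final step of the first proof adapts the classical argument of Daugavet (1963), in which a function is altered on a small set.

*Proof of Theorem 2.* Choose $U\in\mathbb R^{N\times r}$ with $\Lambda(U)>\Lambda_r-\varepsilon/2$, and let $\eta>0$. Define functions of period $N+1$ by
$$b(t)=\mathbf 1_{[0,1)}(t),\qquad D(t)=\eta I+\operatorname{diag}\bigl(\delta(t-1),\dots,\delta(t-N)\bigr),\qquad t\in[0,N+1).$$
The plant is given by
$$A=\dot DD^{-1}-bI,\qquad B=bDU.$$
Its transition matrix is $\exp(-\int_s^tb)\,D(t)D(s)^{-1}$, so Assumption 1 holds. Condition (7) holds with $H=U^{\mathrm T}$, for which $Q=\eta b\,U^{\mathrm T}U$. At most one pulse is active at a time, and thus
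$$\|D(t)\xi\|\le(1+\eta\sqrt N)\|\xi\|_\infty.$$

For $\xi\in\mathbb R^N$, consider the disturbance $w_\xi=bD\xi$. The uncontrolled response is $(1-e^{-\int_0^tb})D\xi$. An input $u$ adds $DU\vartheta$ to it, where $\dot\vartheta=b(u-\vartheta)$ and $\vartheta(0)=0$. On the part of the $k$-th period where $b=0$, the vector $\vartheta$ is constant. By linearity of the controller, it equals $-P_k\xi$ for a matrix $P_k$. At the times $t_{k,i}=k(N+1)+i+\tfrac12$, the $i$-th state component is therefore
$$x_i(t_{k,i})=(1+\eta)(\xi-UP_k\xi)_i+o(1)\qquad(k\to\infty). \tag{23}$$

Since $\|x\|_{\mathrm a}$ is finite for each $\xi$, the $P_k$ are bounded. For $\xi=U\theta$, one has $w_\xi=B\theta$ and $J(w_\xi)=0$, so that $P_kU\to I$. Any accumulation point $P$ of the $P_k$ thus satisfies $PU=I$. Fix such a $P$, an index $i$, and a vector $\xi$ with
$$\|\xi\|_\infty=1,\qquad (UP\xi)_i\ge\Lambda(U).$$

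With $e_i$ the $i$-th unit vector, let
$$h_k(t)=-(1+\xi_i)\,\delta\bigl(t-k(N+1)-i\bigr)e_i,\qquad w^k=\dot h_k-Ah_k.$$
The uncontrolled response to $w^k$ is $h_k$. Hence, $J(w^k)=0$, and the controlled response $x^k$ tends to zero. By causality, and because $B=0$ during the pulse, $x^k(t_{k,i})=h_k(t_{k,i})$.

Choose $k_1<k_2<\cdots$ inductively such that $P_{k_\nu}\to P$ and
$$\Bigl\|\sum_{\nu'<\nu}x^{k_{\nu'}}(t_{k_\nu,i})\Bigr\|\le\frac1\nu.$$
The disturbance $w=w_\xi+\sum_\nu w^{k_\nu}$ is bounded and piecewise continuous. Up to a vanishing term, its uncontrolled response equals $\eta\xi-\delta(t-k_\nu(N+1)-i)e_i$ during the selected pulses and $D\xi$ at all other times. Therefore, $J(w)\le1+\eta\sqrt N$.

By causality, later pulses do not affect $x(t_{k_\nu,i})$. With (23), the controlled response to $w$ thus satisfies
$$\lim_{\nu\to\infty}x_i(t_{k_\nu,i})=\eta\xi_i-1-(1+\eta)(UP\xi)_i\le-1-\Lambda(U),$$
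where $\xi_i\le1\le\Lambda(U)$ is used. Hence,
$$\rho\ge\frac{1+\Lambda(U)}{1+\eta\sqrt N},$$
and a sufficiently small $\eta$ proves the claim. ∎

*Proof of Theorem 3.* Let $b=0$ on the intervals $[k^2,k^2+1)$, $k\ge1$, and $b=1$ elsewhere. Put
$$D(t)=1+R\sum_{k\ge1}\delta(t-k^2),\qquad A=\dot D/D-b,\qquad B=b.$$
Since $\int_t^{t+\tau}b\,ds\ge\tau/3$ for $\tau\ge3$, Assumption 1 holds, and (7) holds with $H=1$. Take $w=-A$. Then $x\equiv1$ is an uncontrolled solution, so $J(w)\le1$.

Let the closed loop be UES. This requires $EK_{\mathrm I}\neq0$, since otherwise $x=0$ with any constant $v$ is an unperturbed equilibrium. The solution is bounded by Lemma 1. On the intervals $(k^2+1,(k+1)^2)$, one has $A=-1$ and $B=w=1$, so $x=0$, $v=-1/(EK_{\mathrm I})$ is an equilibrium there. The lengths of these intervals tend to infinity, and UES gives $x(k^2)\to0$.

On $(k^2,k^2+1)$, the input has no effect and $\frac{d}{dt}(x-1)=(\dot D/D)(x-1)$. Hence,
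$$x(k^2+\tfrac12)=1+(1+R)\bigl(x(k^2)-1\bigr)\to-R.\qquad ∎$$

## 6 Implementation Issues

### 6.1 Mitigation of Windup

Suppose that a saturated input $u^*$ is applied in place of $u$. As proposed by Seeber and Tranninger (2021), one may add $HB(u^*-u)$ to $\dot v$. The equation for $z$ in (9) is then unchanged, so (21) and (22) remain valid and the compensation signal does not wind up. No claim is made about the state of the saturated plant.

### 6.2 Tuning of Parameters

On each interval, the design requires finitely many sampling times and a minimizer $P$ of $\|UP\|_\infty$, which is found by a linear program. The norm (2) and the integral (5) depend on future coefficients, which therefore must be known in advance. By (21), the decay rate is governed by the sums $\alpha_j$. Condition (15) allows $a_j$ to decrease arbitrarily slowly.

For matrix gains, the basis $E$ can be used to bound $\kappa$. By the theorem of John (1948), it can be chosen such that $\|\theta\|/\sqrt r\le|\theta|\le\|\theta\|$. For symmetric $K_{\mathrm I}$ with eigenvalues $k_i>0$, one then has
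$$\kappa\le\sqrt r\sum_i\int_0^\infty k_ie^{-sk_i}ds=r^{3/2}.$$
The factor in (8) is thus at most $1+r^2$ for all symmetric positive definite gains.

## 7 Special Cases

### 7.1 Periodic Case

For periodic plants and a fixed integral gain, exponential stability is available if (8) is not required.

**Proposition 2.** *Let $A,B,C,K$ have a common period, let Assumptions 1 and 2 hold, and fix $K_{\mathrm I}$ with $-K_{\mathrm I}$ Hurwitz. There is a periodic $M$ for which the closed loop is UES. If (3) holds, then $x(t)\to0$ for every compensable disturbance.*

*Proof.* Let $S$ be the periodic solution of $\dot S=A_KS+BE$. Apply Lemma 2 once, with $s=0$ and $a\le\bar a$. Extend $M$ by zero up to a multiple of the period, and repeat it periodically. The derivation of (16)–(21) uses only that $a_j$ is nonincreasing, so it applies with $a_j=a$ and $j_*=0$. The intervals have equal length, and (21) shows that the unperturbed $z$-system is UES. The cascade (9) is then UES as well.

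For a compensable disturbance, (3) provides $\theta$ with $x_{\mathrm n}\to0$. The pair $(x-x_{\mathrm n},\,v-K_{\mathrm I}^{-1}\theta)$ solves the unperturbed closed-loop equations with an additive input of norm at most $c\|x_{\mathrm n}\|$. Lemma 1 gives $x\to0$. ∎

### 7.2 Time-Invariant Case

For constant coefficients, one may take $Y=-CA_K^{-1}BE$, and $\mathcal N$ is the kernel of $CA_K^{-1}B$. Condition (3) states that this kernel equals that of $B$. If $B$ has full column rank, this is the usual left-invertibility of the dc-gain. The last relation in (12) is then an averaged form of the choice $M=(CA_K^{-1}B)^+$ made by Seeber and Tranninger (2021).

## 8 Example

Consider $\dot x=-x+B(t)u+w$ with $y=x$, $K=0$, and two inputs. Let
$$\Omega(t)=\sum_{k\ge1}\delta(t-k^2)\,e_{(k)}^{\mathrm T},\qquad B=\dot\Omega+\Omega,$$
where $e_{(k)}=e_1$ for odd $k$ and $e_{(k)}=e_2$ for even $k$. Then $r=2$, $E=I$, and $|\theta|=\|\theta\|_\infty$.

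The matrix $HB$ has rank at most one, so no $H$ satisfies (7). Moreover, $B$ vanishes on arbitrarily long intervals. It is thus not persistently exciting in any direction, and by (9) no law (4), (5) gives a UES closed loop.

Let $\mathcal I_j$ contain the pulses $k=2j+1$ and $k=2j+2$, and put
$$a_j=\frac1{j+2},\qquad m_j=\frac12+\frac{\sin(\pi a_j)}{2\pi a_j}.$$
For these two pulses, set $M(t)=-e_{(k)}/m_j$ on the window of length $a_j$ centered at $k^2+\frac12$, and set $M=0$ elsewhere. Since $m_j$ is the mean of the pulse over its window, (12) holds. Inequality (13) holds with the factor $1/m_j$, which tends to one.

The proof of Theorem 1 therefore applies with $\Lambda_r$ replaced by one. For every $K_{\mathrm I}=kI$ with $k>0$, the closed loop is asymptotically stable and
$$\|x\|_{\mathrm a}\le2J(w)$$
holds for all bounded disturbances. In particular, $x(t)\to0$ whenever $w-B\bar w_0\to0$ for a constant $\bar w_0$.

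## 9 Conclusion and Outlook

Every uniformly exponentially stabilizing state feedback for a linear plant with bounded coefficients was shown to admit a performance preserving integral extension, with no further condition on the input matrix. With scalar gains, its asymptotic peak is within the factor $1+\Lambda_r$ of the best constant compensation, and no causal linear controller improves this factor for all plants. The same construction provides integral action from a given output with a uniformly continuous output matrix, and it drives the full state to zero for compensable disturbances under condition (3).

The design relies on an exact model that is known in advance. Designs using only past coefficients, robustness to model errors, and the best factor attainable by nonlinear controllers remain to be studied.

## References

Anderson, B.D.O. (1977). Exponential stability of linear equations arising in adaptive identification. *IEEE Trans. Automat. Control* 22, 83–88.

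Barabanov, N., Ortega, R. (2017). On global asymptotic stability of $\dot x=-\phi(t)\phi^\top(t)x$ with $\phi$ not persistently exciting. *Systems Control Lett.* 109, 24–29.

Cao, G., Wang, S., Guay, M., Wang, J., Duan, Z., Polycarpou, M.M. (2025). Partial excitation in parameter learning. arXiv:2503.02235.

Chalmers, B.L., Lewicki, G. (2010). A proof of the Grünbaum conjecture. *Studia Math.* 200, 103–129.

Daugavet, I.K. (1963). On a property of completely continuous operators in the space $C$. *Uspekhi Mat. Nauk* 18, 157–158.

Davison, E.J. (1976). Multivariable tuning regulators: the feedforward and robust control of a general servomechanism problem. *IEEE Trans. Automat. Control* 21, 35–47.

Deręgowska, B., Lewandowska, B. (2023). A simple proof of the Grünbaum conjecture. *J. Funct. Anal.* 285; arXiv:2206.09454.

Goel, G., Hassibi, B. (2021). Competitive control. arXiv:2107.13657.

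Hebbar, V., Langbort, C. (2025). Revisiting regret benchmarks in online non-stochastic control. arXiv:2504.16581.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, Interscience, 187–204.

Kadec, M.I., Snobar, M.G. (1971). Some functionals over a compact Minkowski space. *Math. Notes* 10, 694–696.

Krieg, D., Pozharska, K., Ullrich, M., Ullrich, T. (2024). Sampling projections in the uniform norm. arXiv:2401.02220.

Logemann, H., Ryan, E.P. (2000). Time-varying and adaptive integral control of infinite-dimensional regular linear systems with input nonlinearities. *SIAM J. Control Optim.* 38, 1120–1144.

Mejia Uzeda, E., Broucke, M.E. (2023). Robust parameter adaptation and the $\mu$-modification. *Systems Control Lett.* 171.

Morgan, A.P., Narendra, K.S. (1977). On the uniform asymptotic stability of certain linear nonautonomous differential equations. *SIAM J. Control Optim.* 15, 5–24.

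Robbins, H., Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* 22, 400–407.

Seeber, R., Tranninger, M. (2021). Integral state-feedback control of linear time-varying systems: a performance preserving approach. arXiv:2111.03380.

Zha, J., Zhang, Z. (2026). Robust output regulation of uncertain linear time-varying systems. arXiv:2601.17464.
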